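# Focal points and the two signs of the conjunctive decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Dempster-Shafer Theory (DST), a non-dogmatic mass function decomposes into simple support functions (weights below 1) and inverse simple support functions (weights above 1). Both kinds lie on its focal points, which can be exponentially more numerous than its focal sets. We ask whether the masses can be chosen so that one kind stays rare while the focal points multiply. We show that they cannot. If there are $s$ focal sets and either kind has at most $t$ members, then there are at most $\exp((\log(s+t))^{O(1)})$ focal points. Nothing is assumed about the other kind, the sizes of the masses or the size of the frame. The result holds in every finite lattice. The exponent that we obtain is large, but no polynomial bound is possible, and the statement fails if masses may be negative.

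## 1. Introduction

DST [13] describes evidence about a finite set $\Omega$ by a mass function $m$ on $2^\Omega$. When $m$ is non-dogmatic, i.e. $m(\Omega)>0$, Smets [15] showed that it has a unique *conjunctive decomposition*, with one weight $w(A)>0$ for each $A\subsetneq\Omega$. A weight below 1 gives a simple support function (SSF), which brings evidence. A weight above 1 gives an inverse simple support function (ISSF), which retracts evidence. This decomposition is the basis of the cautious rule [5].

The weights can be computed on the whole powerset with the Fast Möbius Transform [7]. Chaveroche, Davoine and Cherfaoui [3, 4] showed that it suffices to visit the *focal points*, i.e. the intersections of focal sets. They also made two observations in [3]. In all the cases that they met, every focal point had a weight different from 1. Moreover, SSFs and ISSFs balance each other, so that removing an SSF can produce a negative mass.

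These observations suggest a question: **can this balance be very uneven?** More precisely, can a mass function with few focal sets and very many focal points have only a few ISSFs, or only a few SSFs?

Let $s$, $N$, $t_+$ and $t_-$ be the numbers of focal sets, focal points, SSFs and ISSFs. Combining $m$ with the inverses of its ISSFs yields the combination of its SSFs. The focal sets of this combination include those of $m$ and are closed under intersection. Hence
$$N\le 2^{t_+}\qquad\text{and}\qquad N\le s\,2^{t_-}.\tag{1}$$
We know of no better published bound involving only one kind of weight. We prove that
$$\log N\le C\,\big(\log (s+\min(t_+,t_-))\big)^{683}$$
for an absolute constant $C$, and that 683 cannot be replaced by any number below 2. The dependence on either kind of weight is therefore quasi-polynomial.

Several other works are related. Uncertainty principles for Möbius inversion [6, 11, 12] compare the support of a function with that of its zeta transform on infinite posets. Baslingker and Dan [1] study which powers of a completely monotone function keep a nonnegative Möbius transform. The case where all positive powers do so corresponds to $t_-=0$. Knop, Lovett, McGuire and Yuan [8] give a structure theorem for sparse Möbius transforms of functions with few values, whereas our functions may have any number of values. For ordinary polynomials in one variable, the sign changes of the logarithm are governed by Pringsheim's theorem [16] and Turán's one-sided power sum theorems [17].

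Our proof adapts the proof of Pringsheim's theorem. It also borrows the use of auxiliary polynomials from transcendence theory [14], the sensitivity argument of Nisan and Szegedy [10], and the passage from sparsity to degree by restriction, as used in [8].

Section 2 gives the background. Section 3 presents the general results and Section 4 applies them to DST. Section 5 concludes. The main proofs are in the Appendix.

## 2. Background of our method

Let $P$ be a finite lattice with minimum $\bot$. We write $\log$ for the logarithm in base 2.

### 2.1. Additive and multiplicative Möbius transforms

Let $f:P\to[0,\infty)$ satisfy $f(\bot)>0$. Its zeta transform $g$, and the multiplicative Möbius transform $h$ of $g$, are defined by
$$\forall y\in P,\qquad g(y)=\sum_{x\le y}f(x)=\prod_{x\le y}h(x).\tag{2}$$
We put
$$s=|\mathrm{supp}(f)|,\qquad t_+=|\{y\ne\bot: h(y)>1\}|,\qquad t_-=|\{y\ne\bot: h(y)<1\}|.$$

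### 2.2. Focal points

The focal points are the joins of nonempty subsets of $\mathrm{supp}(f)$. Their number is denoted by $N$. By [3, Corollary 1], $h=1$ outside the focal points, so $t_++t_-<N$.

**Example 1.** In DST, we take $P=(2^\Omega,\supseteq)$ and $f=m$. Then $g$ is the commonality function and $h=1/w$. Thus $t_+$ counts the SSFs and $t_-$ counts the ISSFs.

**Example 2.** Let $\Omega=\{a,b,c\}$. Give mass $1/4$ to $\Omega$ and $\{a,b\}$, and mass $1/8$ to $\{a,c\}$, $\{b,c\}$, $\{a\}$ and $\{b\}$. The SSFs have weights $w(\{a,b\})=1/2$ and $w(\{a,c\})=w(\{b,c\})=2/3$. The only ISSF has weight $w(\{c\})=9/8$. All eight subsets are focal points, although $\emptyset$ has mass 0 and weight 1.

### 2.3. Functions on the Boolean cube

We identify a real function on $\{0,1\}^k$ with its multilinear polynomial $F=\sum_S\widehat F(S)x^S$, where $x^S=\prod_{i\in S}x_i$. The coefficients $\widehat F$ form its Möbius transform.

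Products and logarithms are always taken **on the cube**, so that $x^Sx^{S'}=x^{S\cup S'}$. The resulting multilinear polynomial may then be evaluated anywhere in $\mathbb R^k$. This evaluation is linear but not multiplicative. If $y^{S\to1}$ is the point $y$ with its coordinates in $S$ replaced by 1, then
$$(x^SF)(y)=y^S\,F(y^{S\to1}).\tag{3}$$

We write $F_{\le n}$ for the part of $F$ of degree at most $n$. Note that $(FF')_{\le n}$ depends only on $F_{\le n}$ and $F'_{\le n}$.

Let $F_V$ be obtained by setting the variables outside $V$ to 0, and let $F^{(\tau)}(y)=F(\tau y)$. The map $F\mapsto F_V$ preserves products. If $V$ contains each index independently with probability $\tau$, then $F^{(\tau)}=\mathbb E\,F_V$.

### 2.4. Three classical inequalities

Let $p$ be a polynomial of degree at most $n$, with $|p|\le1$ on a real segment of length $\ell$. We use two standard facts (see [2]).

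- *Markov's inequality:* $|p'|\le 2n^2/\ell$ on the segment.
- *Bernstein's growth estimate:* $|p|\le\exp(2n\sqrt{\delta/\ell})$ at complex points within distance $\delta$ of the segment. This follows from the usual bound on ellipses and $\operatorname{arccosh}(1+x)\le\sqrt{2x}$.

We also use *McDiarmid's inequality* [9]. Suppose that $Z$ is a function of independent variables, and that changing the $i$-th changes $Z$ by at most $c_i$. Then $\Pr[Z\le\mathbb EZ-\eta]\le\exp(-2\eta^2/\sum c_i^2)$.

## 3. Focal points and the signs of the multiplicative Möbius transform

Section 3.1 isolates a question about the cube, and Sections 3.2 to 3.4 answer it. Section 3.5 deduces the bound on $N$, and Section 3.6 examines its limits.

### 3.1. Problem statement and intuition

Many focal points force a large cube inside $P$. If $s$ and one of $t_+,t_-$ are small, then a large subcube carries a function of the following type, with $d$ logarithmic.

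**Definition 1** (*One-sided function*). A function $G$ on the cube is *one-sided beyond degree $d$* if:

- its coefficients are nonnegative, $G(0)>0$ and $\deg G\le d$;
- the coefficients of $\ln G$ of degree greater than $d$ are all nonnegative or all nonpositive.

This property is preserved when we fix variables to 0 or 1, or multiply $G$ by a positive constant. We want to bound the number of variables when all linear coefficients of $G$ are positive.

For an ordinary nonconstant polynomial, the argument would be short. Its logarithm has a finite radius of convergence. If the coefficients eventually kept one sign, there would be a singularity on the positive axis, where $G$ has no zero.

On the cube, the relations $x_i^2=x_i$ remove the chain rule, and $\ln G$ is itself a polynomial. We proceed in three steps.

1. We show that a truncation of $\ln G$ still behaves as a logarithm along a ray outside the cube, for as long as its coefficients are controlled.
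2. Pringsheim's argument then controls a shorter truncation slightly further along the ray.
3. A second use of the signs recovers the degrees lost in step 2. This yields a contradiction.

### 3.2. Rescaling the cube

Until the end of Section 3.4, $d$ is an integer larger than a sufficiently large absolute constant. We use the following parameters:
$$\eta=10^{-3},\quad \theta=d^{-4},\quad L=d^2,\quad B=e^{d^5},\quad \Lambda=d^{13},\quad A=d^{65},\quad b=d^{68},$$
$$K=d^{95},\quad M_0=d^{97},\quad M=d^{99},\quad J=d^{100},$$
$$\Delta=d^{168},\quad Q=16d^2\Delta^4,\quad \varepsilon=d^{-4}\Delta^{-4}=d^{-676}.$$

We first find a ray along which no variable matters much.

**Lemma 1** (*Rescaling*). Let $G$ be one-sided beyond degree $d$, with $k\ge d^{682}$ variables and all linear coefficients positive. After fixing some variables and dividing by a constant, we have $G(0)=1$, and there is a vector $a$ with all $a_i\ge1$ such that
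$$\tfrac98\le G(a)\le\tfrac32,\qquad za_i\,\partial_iG(za)\le\varepsilon\,G(za)\quad\text{for all }i\text{ and }1\le z\le\Lambda.\tag{4}$$

**Proof.** See Appendix A.1. ∎

We now fix such $G$ and $a$, and put $H=\ln G$, $H^*=H_{\le M}$ and $\lambda_z=G(za)$.

**Definition 2** (*Global and local norms*). For $z\ge1$, let
$$\|F\|_z=\sum_S|\widehat F(S)|\,(za)^S,\qquad |F|_z=\max_{y\in\mathcal D_z(Q)}|F(y)|,$$
where $\mathcal D_z(Q)$ is the set of $y$ with $0\le y_i\le za_i$ and $\sum_i(1-y_i/(za_i))\le Q$.

The global norm $\|\cdot\|_z$ is submultiplicative because $za_i\ge1$. We have $|F(za)|\le|F|_z\le\|F\|_z$, and $|F^{(\tau)}|_z=|F|_{\tau z}$ when $\tau z\ge1$. Also $\lambda_z=\|G\|_z\le e^{L/4}$ for $z\le2\Lambda$.

For $z\le1+1/(4d)$, we have $\|G-1\|_z\le0.65$. The logarithmic series gives $\|H\|_z\le2$ in this range, and $\|H\|_1\le1$. Hence the radius
$$R=\max\{z\in[1,\Lambda]:\|H^*\|_z\le B\}$$
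is at least $1+1/(4d)$.

In the local norm, multiplication by $G$ is close to multiplication by the number $\lambda_z$.

**Lemma 2** (*Local multiplication*). Let $1\le z\le\Lambda$.

(i) If $\deg F,\deg F'\le\Delta$, then $|FF'|_z\le2\|F'\|_z|F|_z$.

(ii) If $p$ is a real polynomial, $\deg F+d\deg p\le\Delta$ and $1-\eta/d\le\tau\le1$, then
$$|p(G)^{(\tau)}F|_z\le4\,|F|_z\max\{|p(u)|:u\in\mathbb C,\ |u/\lambda_z-1|\le8\eta\}.$$

**Proof.** See Appendix A.2. ∎

### 3.3. Following the logarithm outside the cube

We need a polynomial substitute for the relation $e^H=G$ whose order of accuracy is much larger than its degree. Let $E_b(v)=\sum_{j\le b}v^j/j!$.

**Lemma 3** (*Auxiliary polynomial*). There is a real polynomial
$$\Phi(u,v)=E_b(v)-u+\sum_{i=0}^A\sum_{j=0}^b\gamma_{ij}u^iv^j,\qquad \sum_{i,j}|\gamma_{ij}|e^{iL}L^j\le2^{-b},$$
such that $\varphi_0(\zeta)=\Phi(e^\zeta,\zeta)$ and $\varphi_1(\zeta)=\partial_v\Phi(e^\zeta,\zeta)-e^\zeta$ both vanish to order at least $J$ at 0.

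**Proof.** See Appendix A.3. ∎

The absolute coefficients of $\Phi$, weighted by $e^{iL}L^j$, have sum at most $3e^L$. The same bound holds for the absolute Taylor series of $\varphi_0$ and $\varphi_1$ at radius $L$. At radius $L/2$, these series are therefore at most $3e^L2^{-J}$. Since $\|H\|_1\le1$, we obtain
$$\|\varphi_i(H)_{\le M}\|_z\le3e^L2^{-J}\Lambda^M\le e^{-K}\qquad(i=0,1,\ \ 1\le z\le\Lambda).\tag{5}$$

Let $T_z$ be the Taylor polynomial of degree $5K$ of $\ln$ at $\lambda_z$. It satisfies $|T_z(u)-\ln u|\le2^{-5K}$ when $|u/\lambda_z-1|\le1/2$.

**Lemma 4** (*Continuation*). For $1\le z\le(1-\theta)R$, we have
$$|H^*-T_z(G)|_z\le e^{-K/2}.$$
Moreover $R<\Lambda$, and hence $\|H^*\|_R=B$.

**Proof.** See Appendix A.4. ∎

### 3.4. Forcing both signs

The signs of the coefficients of $H$ have played no part so far. We use them twice.

**Lemma 5** (*Gain of radius*). We have $\|H_{\le M_0}\|_{e^\theta R}\le B/2$.

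**Proof.** See Appendix A.5. ∎

**Theorem 1** (*Both signs occur in high degree*). There is an absolute constant $d_0$ with the following property. If $d\ge d_0$, and $G$ is one-sided beyond degree $d$ with all linear coefficients positive, then $G$ has fewer than $d^{682}$ variables.

**Proof.** See Appendix A.6. ∎

### 3.5. Counting focal points

**Theorem 2** (*One-sided bound on focal points*). There is an absolute constant $C$ such that, for every finite lattice $P$ and every $f\ge0$ with $f(\bot)>0$,
$$\log N\le C\,\log s\cdot\big(\log(s+\min(t_+,t_-))\big)^{682}.$$

**Proof.** See Appendix A.7. ∎

### 3.6. Discussions

Theorem 2 cannot be improved to a polynomial bound, even if both signs are counted.

**Proposition 1** (*Superpolynomial growth*). For every large $n$, there is an $f\ge0$ on a Boolean lattice with $f(\bot)>0$, $s+t_++t_-\le n$ and
$$\log N=(1-o(1))\,\frac{(\log n)^2}{\log\log n}.$$

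**Proof.** Take disjoint blocks $V_1,\dots,V_r$ of $k$ variables each, and let $g=\prod_j(1+\sum_{i\in V_j}x_i)$. Then $s=(k+1)^r$ and $N=2^{kr}$. Every monomial of $\ln g$ lies within one block, so $t_++t_-\le r2^k$. Choose $k=\lfloor\log n-\log\log n\rfloor-1$ and $r=\lfloor(\log n-1)/\log\log n\rfloor$. ∎

The nonnegativity of $f$ cannot be replaced by the positivity of $g$.

**Example 3.** Take the usual address function, with variables $x_1,\dots,x_r$ and $y_S$ for $S\subseteq\{1,\dots,r\}$:
$$F=\sum_Sy_S\,x^S\prod_{i\notin S}(1-x_i).$$
It has $3^r$ monomials and takes only the values 0 and 1. For $g=1+F$, we get $\ln g=F\ln2$, so $s-1=t_++t_-=3^r$. However, the $2^r$ monomials $y_Sx_1\cdots x_r$ give $N\ge2^{2^r}$.

## 4. Implications for Dempster-Shafer Theory

Let $m$ be a non-dogmatic mass function on a finite frame. Write $\mathcal N(n)=2^{C(\log n)^{683}}$.

### 4.1. Balance between SSFs and ISSFs

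**Corollary 1** (*Each kind of weight bounds the other*). We have $t_+\le\mathcal N(s+t_-)$ and $t_-\le\mathcal N(s+t_+)$. Moreover, for an absolute constant $c>0$,
$$\min(t_+,t_-)\ge2^{c(\log N)^{1/683}}-s.$$

**Proof.** Combine Theorem 2 with $t_++t_-<N$. ∎

The last bound depends only on which sets are focal. It therefore holds for every choice of masses on these sets, including choices designed to create cancellations.

**Example 4.** Suppose that $\Omega$ and all sets $\Omega\setminus\{\omega\}$ are focal, together with polynomially many other sets. Then $N=2^{|\Omega|}$. Whatever the masses, for large $|\Omega|$ there are at least $2^{c'|\Omega|^{1/683}}$ weights of each kind, where $c'>0$ is absolute.

### 4.2. Recognizing almost separable mass functions

A non-dogmatic mass function is separable when it has no ISSF. The number $t_-$ thus measures how far it is from being separable.

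**Corollary 2** (*Recognition*). Given the focal sets of $m$, their masses and an integer $t\ge0$, one can decide whether $t_-\le t$. If so, one can also compute the whole decomposition. This takes $\mathcal N(s+t)^{O(1)}$ exact arithmetic operations, comparisons and operations on subsets of $\Omega$. The same holds for the condition $t_+\le t$.

**Proof.** Generate the focal points by repeatedly intersecting those already found with the focal sets, as in [3, Property 2]. If more than $\mathcal N(s+t)$ appear, answer no, by Theorem 2. Otherwise, compute the commonalities on them, solve Eq. 2 for the weights in order of decreasing cardinality, and count. ∎

With Eq. 1 in place of Theorem 2, the guarantee would be exponential in $t$.

### 4.3. Other decompositions

Theorem 2 applies to any finite lattice, so both corollaries also hold in two other settings:

- the disjunctive decomposition, when $m(\emptyset)>0$;
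- the generalized conjunctive decomposition of [3], when the union $U$ of the focal sets is itself focal. Here we take $P=(2^U,\supseteq)$.

## 5. Conclusions and Perspectives

For a non-dogmatic mass function, the focal sets together with either the SSFs or the ISSFs bound the number of focal points quasi-polynomially. Neither kind of weight can remain rare while the other becomes exponentially numerous, unless the focal sets are numerous too.

Our bound is asymptotic, and Eq. 1 is better at practical sizes. We have not determined the best exponent, which lies between 2 and 683. We also leave open whether $t_+$ and $t_-$ are each bounded by a polynomial in $s$ and the other. Proposition 1 rules out such a bound for $N$ only.

## References

[1] J. Baslingker, B. Dan, Partial divisibility of random sets and powers of completely monotone functions, arXiv:2312.02766.

[2] P. Borwein, T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

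[3] M. Chaveroche, F. Davoine, V. Cherfaoui, Focal points and their implications for Möbius transforms and Dempster-Shafer theory, *Information Sciences* 555 (2021).

[4] M. Chaveroche, F. Davoine, V. Cherfaoui, Efficient exact computation of the conjunctive and disjunctive decompositions of D-S Theory for information fusion: translation and extension, arXiv:2107.06329.

[5] T. Denœux, Conjunctive and disjunctive combination of belief functions induced by nondistinct bodies of evidence, *Artificial Intelligence* 172 (2008) 234–264.

[6] M. K. Goh, An uncertainty principle for Möbius inversion on posets, *Contrib. Discrete Math.* 21 (2026) 142–148.

[7] R. Kennes, P. Smets, Computational aspects of the Möbius transformation, *Proc. UAI*, 1990.

[8] A. Knop, S. Lovett, S. McGuire, W. Yuan, Log-rank and lifting for AND-functions, arXiv:2010.08994.

[9] C. McDiarmid, On the method of bounded differences, *Surveys in Combinatorics*, 1989, 148–188.

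[10] N. Nisan, M. Szegedy, On the degree of Boolean functions as real polynomials, *Computational Complexity* 4 (1994) 301–313.

[11] P. Pollack, The Möbius transform and the infinitude of primes, *Elem. Math.* 66 (2011) 118–120.

[12] A. Sahay, A note on the Möbius uncertainty principle for posets, arXiv:2603.01018.

[13] G. Shafer, *A Mathematical Theory of Evidence*, Princeton University Press, 1976.

[14] C. L. Siegel, *Transcendental Numbers*, Princeton University Press, 1949.

[15] P. Smets, The canonical decomposition of a weighted belief, *Proc. IJCAI*, 1995, 1896–1901.

[16] E. C. Titchmarsh, *The Theory of Functions*, 2nd ed., Oxford University Press, 1939.

[17] P. Turán, *On a New Method of Analysis and its Applications*, Wiley, 1984.

## Appendix A. Proofs

### A.1. Lemma 1

*Making $G$ nearly constant.* We have $\sum_i\partial_iG(\mathbf 1)\le d\,G(\mathbf 1)$. Keep the $k'=\lfloor k/(6d)\rfloor$ variables with the smallest derivatives at $\mathbf 1$, and set the others to 1. The retained derivatives sum to at most $G(\mathbf 1)/6$, so the new constant term is at least $5G(\mathbf 1)/6$. After dividing by it, we have $G(0)=1$ and $G(\mathbf 1)\le6/5$.

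*Choosing $a$.* Maximize $\sum_i\ln a_i$ subject to $a_i\ge1$ and $G(a)\le3/2$. The feasible set is compact because all linear coefficients are positive. At a maximum, $G(a)=3/2$.

If $a_i>1$, then $a_i\partial_iG(a)\le a_j\partial_jG(a)$ for every $j$. Otherwise we could decrease $\ln a_i$ slightly and increase $\ln a_j$ by more. These $k'$ quantities sum to at most $d/2$, so
$$a_i\partial_iG(a)\le d/(2k')\quad\text{whenever }a_i>1.\tag{6}$$

Set the variables with $a_i=1$ to 1, and divide by the new constant term, which lies in $[1,6/5]$. Now $5/4\le G(a)\le3/2$, and Eq. 6 holds for every remaining variable.

*Removing influential variables.* Let $G_j$ be the homogeneous part of degree $j$. Consider the potential
$$0\le\sum_{j=1}^d\ln(1+\Lambda^jG_j(a))\le d^2\ln\Lambda.$$
Suppose that the second condition of Eq. 4 fails for some $i$ and $z$. Then
$$\sum_{j=1}^d z^ja_i\partial_iG_j(a)>\frac\varepsilon d\sum_{j=1}^d(1+z^jG_j(a)).$$
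Hence $a_i\partial_iG_j(a)>(\varepsilon/d)(\Lambda^{-j}+G_j(a))$ for some $j$. Setting $x_i=0$ lowers the potential by at least $\varepsilon/d$.

This can happen at most $d^3\ln\Lambda/\varepsilon$ times. By Eq. 6, $G(a)$ decreases in total by at most $d^4\ln\Lambda/(2k'\varepsilon)$. Since $k'\ge d^5/(7\varepsilon)$, this is at most $1/8$. ∎

### A.2. Lemma 2

Put $Q'=Q/(16\Delta^2)=d^2\Delta^2$. For $y\in\mathcal D_z(Q+Q')$, restrict $F$ to the segment from $za$ to $y$. The initial fraction $Q/(Q+Q')$ of this segment lies in $\mathcal D_z(Q)$. Bernstein's estimate gives
$$|F(y)|\le2|F|_z\qquad(y\in\mathcal D_z(Q+Q'),\ \deg F\le\Delta).\tag{7}$$
Setting at most $Q'$ coordinates to 1 maps $\mathcal D_z(Q)$ into $\mathcal D_z(Q+Q')$. So (i) follows from Eqs. 3 and 7.

For (ii), write $\lambda=\lambda_z$. Let $X$ be the random set with $\Pr[X=S]=\widehat G(S)(za)^S/\lambda$. Then $|X|\le d$, and $\Pr[i\in X]\le\varepsilon$ by Eq. 4.

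*A sensitivity estimate.* We claim that, for $y\in\mathcal D_z(Q)$ and $\deg F\le\Delta$,
$$\mathbb E\,|F(y^{X\to1})-F(y)|\le\eta|F|_z.\tag{8}$$
Take $n=d\Delta^2$ independent copies $X_j$ of $X$, and put $\delta_j=F(y^{X_j\to1})-F(y)$. Their union has at most $Q'$ elements. They are pairwise disjoint except with probability at most $n^2d\varepsilon=1/d$.

Suppose that they are disjoint, and fix $I\subseteq\{1,\dots,n\}$. For each $j\in I$ independently, set the coordinates in $X_j$ to 1 with probability $\sigma$. The expected value of $F$ is a polynomial in $\sigma$. Its degree is at most $\Delta$, because a monomial meets at most $\Delta$ of the $X_j$. By Eq. 7, it is bounded by $2|F|_z$ on $[0,1]$. Its derivative at 0 is $\sum_{j\in I}\delta_j$.

Apply Markov's inequality to the positive and the negative $\delta_j$ separately. This gives $\sum_j|\delta_j|\le8\Delta^2|F|_z$. Without disjointness, we still have $|\delta_j|\le3|F|_z$. So the left side of Eq. 8 is at most $11|F|_z/d$, which proves the claim.

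*One multiplication.* Let $Y=G/\lambda-1$. For a set $V$ of indices, put
$$\chi(X)=\mathbf 1_{X\subseteq V}\prod_{i\in X}\frac{y_i}{za_i}\in[0,1].$$
By Eq. 3,
$$(Y_VF)(y)=\mathbb E\big[\chi(X)\,(F(y^{X\to1})-F(y))\big]+(\mathbb E\chi-1)F(y).$$
Moreover $\mathbb E\chi\ge G_V(za)/\lambda-\varepsilon Q$, and $\varepsilon Q\le\eta$.

Call $V$ *good* if $G_V(za)\ge(1-2\eta)\lambda$. By Eq. 8, $|Y_VF|_z\le4\eta|F|_z$ for good $V$, and $|Y_VF|_z\le2|F|_z$ for every $V$.

*Averaging.* Let $V$ contain each index independently with probability $\tau$. The mean of $G_V(za)/\lambda$ is at least $\tau^d\ge1-\eta$. Index $i$ changes it by at most $\Pr[i\in X]$, and the squares of these numbers sum to at most $\varepsilon d$. So $V$ fails to be good with probability at most $e^{-2\eta^2/(\varepsilon d)}\le(2\eta)^\Delta$.

Since $(Y^r)^{(\tau)}=\mathbb E\,(Y_V)^r$, it follows that
$$|(Y^r)^{(\tau)}F|_z\le2(4\eta)^r|F|_z\qquad\text{when }\deg F+rd\le\Delta.$$
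Expand $p$ in powers of $u/\lambda-1$, and use Cauchy's estimates at radius $8\eta$. Summing over $r$ gives (ii). ∎

### A.3. Lemma 3

Associate to a polynomial $\Gamma(u,v)$ the pair $(\Gamma(e^\zeta,\zeta),\partial_v\Gamma(e^\zeta,\zeta))$ modulo $\zeta^J$. We must obtain the target pair $(e^\zeta-E_b(\zeta),\,e^\zeta-E_{b-1}(\zeta))$ from some $\Gamma=\sum\gamma_{ij}u^iv^j$ of weighted norm at most $2^{-b}$.

Consider a linear functional on pairs whose value on the image of $u^iv^j$ has modulus at most $e^{iL}L^j$, for all $i\le A$ and $j\le b$. By finite-dimensional duality, it suffices to show that its value on the target has modulus at most $2^{-b}$.

Let $p_0(\sigma)$ and $p_1(\sigma)$ be its values on $(e^{\sigma\zeta},0)$ and $(0,e^{\sigma\zeta})$. These are polynomials of degree less than $J$. Put
$$r_i(\sigma)=p_0(\sigma)+(\sigma-i)p_1(\sigma).$$
The value on the image of $u^iv^j$ is $p_0^{(j)}(i)+jp_1^{(j-1)}(i)=r_i^{(j)}(i)$. The value on the target is
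$$r_0(1)-\sum_{j\le b}r_0^{(j)}(0)/j!.\tag{9}$$

Let $Z$ be the maximum of $|r_i(\sigma)|$ over $0\le i\le A$ and $\sigma\in[i-1,i+1]$. Since $p_1=r_i-r_{i+1}$, we have $|p_1|\le2Z$ on $[0,A]$. Thus every $|r_i|$ is at most $(2A+1)Z$ on $[0,A]$. Within distance 8 of this segment, Bernstein's estimate gives
$$|r_i|\le(2A+1)\,e^{2J\sqrt{8/A}}\,Z\le2^bZ.$$

By Cauchy's estimates, on $[i-1,i+1]$ the polynomial $r_i$ differs from its Taylor polynomial of degree $b$ at $i$ by at most $4^{-b}Z$. That Taylor polynomial is bounded there by $e^{(A+1)L}$. Hence $Z\le2e^{(A+1)L}\le2^b$. So the quantity in Eq. 9 has modulus at most $4^{-b}Z\le2^{-b}$. ∎

### A.4. Lemma 4

*Initial range.* Let $z\le1+1/(4d)$. Since $\|G-1\|_z\le0.65$, we have
$$\|G/\lambda_z-1\|_z=2(\lambda_z-1)/\lambda_z\le0.79.$$
The logarithmic series at $\lambda_z$ and at 1 then give
$$\|H-T_z(G)\|_z+\|H-H^*\|_z\le\sum_{r>5K}0.79^r+\sum_{r>M/d}0.65^r\le e^{-K}.$$

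*The induction step.* Let $1+1/(4d)<z\le(1-\theta)R$. Assume that $|H^*-T_{z'}(G)|_{z'}\le\alpha$ for all $1\le z'\le(1-d^{-20})z$, where $\alpha\ge e^{-K}$. Write $\lambda=\lambda_z$, $T=T_z(G)$ and $Z=H^*-T$. We shall prove that
$$|Z|_z\le B^{3b}\alpha.\tag{10}$$

For $\deg F\le M$, let $[F]$ be the least constant such that $|FF'|_z\le[F]\,|F'|_z$ whenever $\deg F'\le\Delta-M$. The products below have at most $A+b+2$ factors, each of degree at most $M$. Since $(A+b+2)M\le\Delta$, these bounds can be applied one factor at a time. Lemma 2 gives
$$[G]\le e^L,\qquad[H^*]\le2B,\qquad[T-\ln\lambda]\le36\eta.$$

*(a) Extrapolating $H^*$.* Let $D=2d^9$ and $I=[1-\eta/d,\,1-d^{-20}]$. By Bernstein's estimate, $|p(1)|\le2\max_I|p|$ whenever $\deg p\le D$. By duality, there are finitely many $\tau_l\in I$ and real $c_l$ with
$$\sum_l|c_l|\le2,\qquad\sum_lc_l\tau_l^n=1\quad(0\le n\le D).$$
The function $W=H^*-\sum_lc_l(H^*)^{(\tau_l)}$ has no terms of degree at most $D$. Hence $\|W\|_z\le3(1-\theta)^DB\le\eta$. Define
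$$\widetilde H=W+\sum_lc_l\,T_{\tau_lz}(G)^{(\tau_l)}.$$
The induction hypothesis gives $|H^*-\widetilde H|_z\le2\alpha$.

We have $(1-\eta)\lambda\le\lambda_{\tau_lz}\le\lambda$. So $|T_{\tau_lz}(u)-\ln\lambda|\le9\eta$ on the disc $|u/\lambda-1|\le8\eta$. Since $\sum_l c_l=1$, Lemma 2 yields $[\widetilde H-\ln\lambda]\le74\eta$. In particular, $[\widetilde H]$ and $[T]$ are at most $L$.

*(b) Two approximate roots.* In degrees at most $M$, the function $\Phi(G,H^*)$ agrees with $\varphi_0(H)$. We bound its higher degrees using the norm at $R$. Since $\theta M=K$, Eq. 5 gives
$$|\Phi(G,H^*)|_z\le e^{-K}+(1-\theta)^M\,3e^LB^b\le B^{2b}e^{-K}.$$
We have $|\partial_v\Phi|\le2e^L$ when $|u|\le e^L$ and $|v|\le L$. Lemma 2(ii), with $F=1$ and $p(u)=\Phi(u,T_z(u))$, therefore gives
$$|\Phi(G,T)|_z\le4(3e^L2^{-J}+2e^L2^{-5K})\le e^{-K}.$$

*(c) Comparing the roots.* Let $U(u,v,v')$ be the polynomial $(\Phi(u,v)-\Phi(u,v'))/(v-v')$. By (b),
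$$|U(G,H^*,T)Z|_z\le2B^{2b}e^{-K}.$$

Now replace $H^*$ by $\widetilde H$ inside $U$. A monomial $u^iv^j$ of $\Phi$ contributes at most $b^2$ terms to the change. Each term is the product of $(H^*-\widetilde H)ZG^i$ with $j-2$ factors taken from $H^*,\widetilde H,T$. Since $[Z]\le3B$, the change has local norm at most $3e^Lb^2(3B)^b\cdot2\alpha\le B^{2b}\alpha$. Thus
$$|U(G,\widetilde H,T)Z|_z\le3B^{2b}\alpha.\tag{11}$$

It remains to bound the left side from below. Expand the contribution of $E_b$ to $U$ around $v=v'=\ln\lambda$.

- Its constant term is $E_{b-1}(\ln\lambda)\ge0.9\lambda$.
- All derivatives of $E_b$ at $\ln\lambda$ lie in $[0,\lambda]$. Also $[\widetilde H-\ln\lambda]$ and $[T-\ln\lambda]$ are at most $0.1$. So the other terms contribute at most $\lambda(e^{0.1}-1)|Z|_z$.
- The coefficients $\gamma_{ij}$ contribute at most $b2^{-b}|Z|_z$.

The left side of Eq. 11 is therefore at least $|Z|_z/2$. This proves Eq. 10.

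Since $(1-d^{-20})^{-d^{21}}\ge\Lambda$, at most $d^{21}$ steps cover the whole range. The final error is at most
$$e^{-K}B^{3bd^{21}}=e^{-K+3d^{94}}\le e^{-K/2}.$$

*Proof that $R<\Lambda$.* Suppose that $R=\Lambda$, and let $p(z)=H_{\le2d^5}(za)$. On $[1,\Lambda/2]$, we have
$$|p(z)-\ln\lambda_z|\le B\,2^{-2d^5}+e^{-K/2}+36\eta\le0.05.$$
Thus $|p|\le L$ there, and Markov's inequality gives $|p'|\le20/d$. On the other hand, $\lambda_1\le3/2$ and $\lambda_{16}\ge1+16(\lambda_1-1)\ge3$. So $p(16)-p(1)\ge\ln2-0.1$, a contradiction. ∎

### A.5. Lemma 5

Put $z=(1-\theta)R$, $\rho=\eta/d^3$ and $Y=G/\lambda_z-1$. Consider the polynomial
$$\psi(\tau)=T_z(G)(\tau za)-\ln\lambda_z=\sum_{r=1}^{5K}\frac{(-1)^{r-1}}r\,(Y^r)(\tau za).$$
By Lemma 2(ii), $|(Y^r)(\tau za)|\le4(8\eta)^r$ on $[1-\eta/d,1]$. This expression has degree at most $rd$ in $\tau$. Within distance $\rho$ of the segment, Bernstein's estimate multiplies the bound by at most $e^{2r}$. Hence $|\psi|\le1$ there. By Cauchy's estimates, the $j$-th derivative of $\psi$ is bounded by $j!\,\rho^{-j}$ on the segment.

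Let $1-\theta\le\tau\le1$. Apply Lemma 4 at $\tau z\ge1$, and Lemma 2(ii) to $T_{\tau z}-T_z$. We get
$$|H^*(\tau za)-\ln\lambda_z-\psi(\tau)|\le2e^{-K/2}.$$

Take the divided difference at $j+1$ equally spaced points spanning $[1-\theta,1]$, where $d<j\le d^{94}$. It multiplies a uniform error by at most $2^j(j/\theta)^j/j!\le(2e/\theta)^j$. The error above thus contributes at most 1. So the divided difference of $H^*(\tau za)$ has modulus at most $2\rho^{-j}$.

Let $e_n=\sum_{|S|=n}|\widehat H(S)|a^S$. The divided difference kills the degrees at most $d$, and **all remaining terms have the same sign**. Its value on $\tau^n$ is at least $\binom nj(1-\theta)^n$. Hence
$$\binom nj\,e_n\,((1-\theta)^2R)^n\le2\rho^{-j}\qquad(j\le n\le M).$$

Let $n_0=2(d+1)/\rho$. For $n_0\le n\le M_0$, the choice $j=\lfloor\rho n/2\rfloor$ is allowed, and $\binom nj\ge(2/\rho)^j$. Therefore
$$e_n(e^\theta R)^n\le4\cdot2^{-\rho n/2}e^{4\theta n}\le4\cdot2^{-\rho n/4}.$$
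These terms sum to at most 1. The degrees below $n_0$ contribute at most $(2\Lambda)^{n_0}=e^{O(d^4\ln d)}$. The total is at most $B/2$. ∎

### A.6. Theorem 1

Suppose that there are at least $d^{682}$ variables, and apply Lemma 1. Put $H_0=H_{\le M_0}$, $E=H^*-H_0$ and $\kappa=\theta M_0/2=d^{93}/2$.

By Lemmas 4 and 5, $\|E\|_R\ge B/2$. By the logarithmic series, $\|E\|_1\le2^{-M_0/d}\le e^{-\kappa}$. So there is a $z\in[1,R]$ with $\|E\|_z=e^{-\kappa}$.

Let $\pi$ keep the terms whose degree lies in $(M_0,M]$. The coefficients of $E$ have one sign, those of $G$ are nonnegative, and $G(0)=1$. There is thus no cancellation in $GE$, and
$$\|\pi(GE)\|_z\ge e^{-\kappa}.\tag{12}$$

On the other hand, write
$$\partial_v\Phi(G,H^*)\,E=\Phi(G,H^*)-\Phi(G,H_0)+W.$$
A monomial $u^iv^j$ of $\Phi$ contributes at most $b^2$ terms to $W$. Each is the product of $E^2G^i$ with $j-2$ factors taken from $H_0,H^*$. Hence $\|W\|_z\le3e^Lb^2B^be^{-2\kappa}$.

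By Eq. 5, both $\pi\Phi(G,H^*)$ and $\pi\big((\partial_v\Phi(G,H^*)-G)E\big)$ have global norm at most $e^{-K}$. By Lemma 5,
$$\|\pi\Phi(G,H_0)\|_z\le e^{-\theta M_0}\|\Phi(G,H_0)\|_{e^\theta R}\le3e^LB^be^{-2\kappa}.$$
Altogether,
$$\|\pi(GE)\|_z\le B^{2b}e^{-2\kappa}+2e^{-K}.$$
Since $B^{2b}=e^{2d^{73}}$ and $K=d^{95}$, this contradicts Eq. 12. ∎

### A.7. Theorem 2

If $s=1$, then $N=1$. Assume $s\ge2$, and put $n=s+\min(t_+,t_-)$ and $d=\max(\lceil d_0\rceil,\lfloor\log n\rfloor+1)$.

Write a focal point as $y=y_1\vee\dots\vee y_k$, with $y_i\in\mathrm{supp}(f)$ and $k$ minimal. Let $c_i=\bigvee_{j\ne i}y_j$, so that $y_i\not\le c_i$. For $v\le y$, put $I(v)=\{i:v\not\le c_i\}$. Define a function on the cube by
$$G(x)=g\Big(y\wedge\bigwedge_{i:\,x_i=0}c_i\Big).$$
Eq. 2 gives
$$G=\sum_{v\le y}f(v)\,x^{I(v)},\qquad\ln G=\sum_{v\le y}\ln h(v)\,x^{I(v)}.$$
We have $I(\bot)=\emptyset$ and $I(y_i)=\{i\}$. So the constant and linear coefficients of $G$ are positive, and $G$ has at most $s$ monomials. Among the nonconstant coefficients of $\ln G$, at most $t_+$ are positive and at most $t_-$ are negative.

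Mark the monomials of $G$, and the nonconstant monomials of $\ln G$ whose sign corresponds to $\min(t_+,t_-)$. At most $n$ monomials are marked.

Set each variable to 0 independently with probability $1/2$. At least $k/2$ variables survive with probability at least $1/2$. Some marked monomial of degree greater than $d$ survives with probability at most $n2^{-d-1}<1/2$. So some restriction has at least $k/2$ variables, has positive linear coefficients, and is one-sided beyond degree $d$.

Theorem 1 gives $k<2d^{682}$. Padding with $\bot$, every focal point is a join of $2d^{682}$ elements of $\mathrm{supp}(f)$. Hence $\log N\le2d^{682}\log s$, where $d=O(\log n)$. ∎
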